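# Sharp Last-Iterate Rates of Cubic Regularization under the KŁ Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang and Liang showed that under the Kurdyka–Łojasiewicz (KŁ) property with parameter $\theta<1/3$, the second-order stationarity gap of cubic regularization (CR) is $O(k^{-2\theta/(1-3\theta)})$. We determine the optimal exponent. Under the same assumptions, the numerator $2\theta$ can be replaced by $2/3$, and by nothing larger. If the limit is a local minimizer and the third derivative is Lipschitz, it can be replaced by $\min\{3/4,1-\theta\}$. If the objective is convex in some local coordinates, it can be replaced by $1-\theta$, which gains a full factor of $k$. All bounds concern the last iterate. We give matching lower bounds, and show that for small $\theta$ a higher finite order of smoothness does not improve $3/4$. The main tool is a packing argument that limits how much the steps of CR can grow.

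## 1 Introduction

Matrix factorization, phase retrieval and many other learning tasks lead to the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{P}$$

where $f$ is smooth and nonconvex. A small gradient may only indicate a saddle point, so one also asks for a nearly positive semidefinite Hessian. The CR algorithm [NP06] achieves both through the update

$$x_{k+1}\in\operatorname*{argmin}_{y}\ \langle\nabla f(x_k),y-x_k\rangle+\tfrac12(y-x_k)^\top\nabla^2f(x_k)(y-x_k)+\tfrac M6\|y-x_k\|^3 .$$

When the Hessian is $L$-Lipschitz, progress is measured by the gap

$$\mu(x)=\max\Big\{\sqrt{\tfrac{2}{L+M}\|\nabla f(x)\|},\ -\tfrac{2}{2L+M}\lambda_{\min}(\nabla^2f(x))\Big\}.$$

The main theorem of Zhou, Wang and Liang [ZWL18, Theorem 1] bounds $\mu(x_k)$ in terms of the KŁ parameter $\theta$. It gives linear or faster convergence for $\theta\ge1/3$, and

$$\mu(x_k)=O\big(k^{-\frac{2\theta}{1-3\theta}}\big)\qquad\text{for }\theta\in(0,\tfrac13). \tag{1}$$

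This paper concerns the second regime, which contains degenerate minimizers such as that of $x^4$. The exponent in (1) tends to zero with $\theta$, although the best of the first $k$ iterates has gap $O(k^{-1/3})$ without any KŁ assumption [NP06]. Since $\mu(x_k)$ need not be monotone, the question is how far the last iterate can lag behind the best one.

### 1.1 Our Contributions

**Faster rates.** Theorem 1 improves (1) for every $\theta\in(0,1/3)$. Its first bound is a short consequence of the known rate for function values. Its other two bounds rest on a new estimate for the step lengths (Theorem 2), which does not use the KŁ property.

**Matching lower bounds.** Theorem 3 shows that the numerators $2/3$, $3/4$ and $1-\theta$ are optimal in their respective classes. In particular, the last iterate of CR can be polynomially worse than the best one.

**Inexact methods.** The upper bounds hold for every sequence obeying the basic inequalities of CR. For such sequences, $3/4$ is optimal even among polynomials in three variables (Proposition 2).

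### 1.2 Related Work

**Fast local convergence.** Quadratic convergence of CR is known under an error bound [YZS18] and under the Polyak–Łojasiewicz inequality [RB23]. These results correspond to $\theta=1/2$. We do not revisit the range $\theta\ge1/3$.

**Sublinear rates under the KŁ property.** The closest works are [ZWL18] and the abstract framework of Qian and Pan [QP22]. Both bound the remaining length of the trajectory by $O(k^{-2\theta/(1-3\theta)})$, and bounding one step by that length gives (1). KŁ analyses of composite and higher-order variants appear in [NN22, LMZ24]. We know of no earlier determination of the optimal last-iterate exponent for $\mu$.

**Lower bounds.** Slow examples for CR without a KŁ assumption are constructed in [CGT17]. Last-iterate guarantees for univariate functions are studied numerically in [RBHG25].

**Borrowed ideas.** Compactness of the sphere is the classical source of dimension-dependent bounds for descent curves of convex functions [MP91, DDDL15]. Those works bound total length, whereas we bound the growth of individual steps. Our curvature estimate for nonnegative functions is of the type used in [G63, FP78]. Our planar example uses the familiar hysteresis of a tilted double well.

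## 2 Preliminaries on the KŁ Property and CR

**Assumption 1.** The function $f$ is $C^2$ and has compact sublevel sets. Its Hessian is $L$-Lipschitz on a compact convex set $\mathcal C$ whose interior contains $\{x:f(x)\le f(x_0)\}$. Moreover, $M\ge L>0$.

This is the setting of [ZWL18], with the requirements on $\mathcal C$ and $M$ from [NP06] made explicit.

**Definition 1 (KŁ property).** The function $f$ has the KŁ property with parameter $\theta$ if for each $\bar x$ there are $C,\varepsilon>0$ such that

$$(f(x)-f(\bar x))^{1-\theta}\le C\|\nabla f(x)\|\quad\text{whenever }\|x-\bar x\|<\varepsilon\text{ and }f(x)>f(\bar x).$$

By compactness, this agrees with the uniform version used in [ZWL18]. Many authors call $1-\theta$ the KŁ exponent.

Write $s_k=\|x_k-x_{k-1}\|$. Under Assumption 1, CR satisfies

$$f(x_{k-1})-f(x_k)\ge as_k^3,\qquad \|\nabla f(x_k)\|\le bs_k^2,\qquad -\lambda_{\min}(\nabla^2f(x_k))\le bs_k, \tag{2}$$

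with $a=M/12$ and $b=L+M/2$ [NP06, Lemmas 2–5]. We call a sequence *CR-type* if it satisfies (2) for some $a,b>0$. Every such sequence has $\mu(x_k)=O(s_k)$.

If $f$ has compact sublevel sets and the KŁ property, every CR-type sequence converges ([ZWL18, Corollary 1], [QP22, Theorem 3.1]). By (2), its limit $\bar x$ is second-order stationary.

**Notation.** We put $r_k=f(x_k)-\lim_j f(x_j)$. The letters $c,C$ denote positive constants independent of the iteration index, and may change between occurrences.

## 3 Last-Iterate Rate of CR to Second-order Stationarity

**Theorem 1.** *Let Assumption 1 hold, and let $f$ have the KŁ property with parameter $\theta\in(0,1/3)$. Let $\{x_k\}$ be generated by CR, with limit $\bar x$.*

1. *Without further assumptions,*
$$\mu(x_k)=O\big(k^{-\frac{2/3}{1-3\theta}}\big).$$
2. *Suppose that $\bar x$ is a local minimizer and that $f$ has an $\alpha$-Hölder third derivative near $\bar x$, with $\alpha\in(0,1]$. Then, for $\beta=1/(3+\alpha)$,*
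$$\mu(x_k)=O\big(k^{-\frac{1-\max\{\theta,\beta\}}{1-3\theta}}\big).$$
3. *Suppose that $f\circ\Phi^{-1}$ is convex near $\Phi(\bar x)$ for some local $C^1$ diffeomorphism $\Phi$ at $\bar x$. Then*
$$\mu(x_k)=O\big(k^{-\frac{1-\theta}{1-3\theta}}\big).$$

*The same bounds hold for $s_k$, and their squares bound $\|\nabla f(x_k)\|$.*

The minimizer need not be isolated. Item 2 with $\alpha=1$ applies to every $C^4$ objective whose second-order stationary points are local minimizers, which is the setting that usually motivates CR. Item 3 covers $f=\ell\circ G$ with $\ell$ convex and $G$ a $C^1$ map whose Jacobian at $\bar x$ is surjective, since $G$ can then be completed to a coordinate system.

**Table 1.** Exponent $\gamma$ in $\mu(x_k)=O(k^{-\gamma})$.

| Setting | $\gamma$ | $\theta=\frac14$ | $\theta=\frac1{12}$ | $\theta\to0$ |
|---|---|---|---|---|
| Lipschitz Hessian [ZWL18] | $\frac{2\theta}{1-3\theta}$ | $2$ | $2/9$ | $0$ |
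| Lipschitz Hessian (item 1) | $\frac{2/3}{1-3\theta}$ | $8/3$ | $8/9$ | $2/3$ |
| $C^4$, local minimizer (item 2) | $\frac{\min\{3/4,\,1-\theta\}}{1-3\theta}$ | $3$ | $1$ | $3/4$ |
| Convex in local coordinates (item 3) | $\frac{1-\theta}{1-3\theta}$ | $3$ | $11/9$ | $1$ |

To see where the difficulty lies, recall that $r_k=O(k^{-2/(1-3\theta)})$ [ZWL18, Theorem 2]. A single step cannot use up more than the remaining function gap, so $as_{k+1}^3\le r_k$. This already gives item 1. Averaging over $k$ steps gives

$$\min_{k<i\le2k}s_i\le\Big(\frac{r_k}{ak}\Big)^{1/3}=O\big(k^{-\frac{1-\theta}{1-3\theta}}\big). \tag{3}$$

Thus the best iterate always has the rate of item 3. For items 2 and 3, we must show that a short step cannot be followed, at any later time, by a much longer one.

## 4 Further Convergence Results for CR

### 4.1 Convergence Rate of the Step Length

We measure nonconvexity against the height above the limiting value.

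**Definition 2.** Let $\beta\in[0,1/3]$. The function $f$ is *$\beta$-convex at $\bar x$* if there are a local $C^1$ diffeomorphism $\Phi$ at $\bar x$, a neighborhood $V$ of $\Phi(\bar x)$, and constants $\kappa\ge1$, $\varepsilon>0$ such that $h=f\circ\Phi^{-1}-f(\bar x)$ satisfies

$$h(z')\ge h(z)+\langle\nabla h(z),z'-z\rangle-\kappa r^{1-\beta}\|z'-z\| \tag{4}$$

for all $r\in(0,\varepsilon]$ and all $z,z'\in V$ with $h(z),h(z')\in[0,r]$ and $\|z'-z\|\le r^\beta$.

**Theorem 2.** *Let $\{x_k\}$ be a CR-type sequence converging to $\bar x$, and let $f$ be $\beta$-convex at $\bar x$. Then, for all large $n$ and $k=\lfloor n/2\rfloor$,*

$$s_n\le C\Big[(r_k/k)^{1/3}+r_k^{(1-\beta)/2}\Big].$$

*If $f$ is convex on $\mathbb R^d$ and bounded below, every CR-type sequence satisfies $s_n\le C(r_k/k)^{1/3}$ for all $n\ge2$, with $C$ depending only on $a$, $b$ and $d$.*

Our constant is doubly exponential in $d$, so these are asymptotic statements in a fixed dimension.

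A function that is convex in local coordinates is $0$-convex. At a local minimizer, smoothness alone gives $\beta$-convexity for some $\beta<1/3$.

**Proposition 1.** *If $\bar x$ is a local minimizer and $f$ has an $\alpha$-Hölder third derivative near $\bar x$, with $\alpha\in(0,1]$, then $f$ is $\frac1{3+\alpha}$-convex at $\bar x$.*

### 4.2 Convergence Rate for Structured Objectives

Let $f$ be $C^\infty$ near a second-order stationary point $\bar x$. The splitting lemma [GM69] gives smooth coordinates $(v,w)$ centered at $\bar x$ in which $f-f(\bar x)=\|v\|^2+g(w)$, with $g(w)=O(\|w\|^3)$.

**Corollary 1.** *Let Assumption 1 hold, and let $\{x_k\}$ be generated by CR.*

1. *Suppose that $x_k\to\bar x$, that $f$ is $C^\infty$ near $\bar x$, and that the first nonzero Taylor term of $g$ is a positive definite form of degree $p$. Then $\mu(x_k)=O(k^{-(p-1)/(p-3)})$.*
2. *If $f$ is convex, then $\|\nabla f(x_k)\|=O(k^{-2})$, with no KŁ assumption.*

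### 4.3 Extension to Inexact Methods

As noted in [ZWL18], several inexact and subsampled versions of CR satisfy (2) with other constants. Our upper bounds use the algorithm only through (2). Hence Theorem 1 and Corollary 1 hold for every CR-type sequence.

## 5 Lower Bounds for CR under the KŁ Property

Call $f$ *$\theta$-admissible* if it has compact sublevel sets, a locally Lipschitz Hessian and the KŁ property with parameter $\theta$, and if its only critical point is the global minimizer $0$, with $f(0)=0$. Take $\mathcal C$ to be the unit ball. Assumption 1 then holds for every $M\ge L$ and every $x_0$ close enough to $0$.

**Theorem 3.** *Let $\theta\in(0,1/3)$. Each statement below holds for every $M\ge L$ when CR starts at $x_0=\xi_0e_1$, with $\xi_0>0$ sufficiently small.*

1. *The convex function $f(x)=|x|^{1/\theta}$ on $\mathbb R$ is $\theta$-admissible, and*
$$\liminf_{k\to\infty}\ k^{\frac{1-\theta}{1-3\theta}}\mu(x_k)>0.$$
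2. *For each $\beta\in[1/4,1/3]$ with $\beta>\theta$, there is a $\theta$-admissible $f$ on $\mathbb R$ with*
$$\limsup_{k\to\infty}\ k^{\frac{1-\beta}{1-3\theta}}\mu(x_k)>0.$$
*If $\beta=1/(3+\alpha)$ with $\alpha\in(0,1]$, this function has a locally $\alpha$-Hölder third derivative.*
3. *If $m\ge4$ is an integer and $\theta<1/(2m)$, there is a $\theta$-admissible $f\in C^m(\mathbb R^2)$ with*
$$\limsup_{k\to\infty}\ k^{\frac{3/4}{1-3\theta}}\mu(x_k)>0. \tag{5}$$

So items 1 and 3 of Theorem 1 are optimal for all $\theta\in(0,1/3)$, and item 2 is optimal for all $\theta\le1/(3+\alpha)$. In none of these cases can $O$ be replaced by $o$. For $\theta>1/(3+\alpha)$, item 2 already matches the best-iterate bound (3).

Even for polynomials, an argument based only on (2) cannot improve the numerator $3/4$ in general.

**Proposition 2.** *Let $q\ge3$ be odd and $\theta=1/(4q)$. There are a $\theta$-admissible polynomial on $\mathbb R^3$ and a CR-type sequence for it that satisfies (5).*

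## 6 Conclusion

In the sublinear KŁ regime, the worst-case last-iterate rate of CR depends on the regularity of the objective as well as on $\theta$. We have determined it for Lipschitz Hessians, for smoother objectives at flat local minimizers, and for objectives that are convex in local coordinates.

We have not settled the case of *exact* CR at an arbitrary local minimizer of an *analytic* function with $\theta<1/4$. There we prove the numerator $3/4$, while $1-\theta$ may be true. The recent non-oscillation theorem for analytic gradient flows [NO26] suggests the larger value, but it concerns continuous trajectories.

---

# Supplementary Materials

Theorem 1 depends on Theorem 2 and Proposition 1, so we prove these first. For the upper bounds we may assume that $r_k>0$ for all $k$. Otherwise (2) shows that $s_k=\mu(x_k)=0$ for all large $k$.

## Proof of Theorem 2

**Lemma 1.** *Let $a,b,u>0$ and $m<n$. For $m\le i\le n$, let $z_i,g_i\in\mathbb R^d$ and $h_i\in\mathbb R$. Put $\sigma_m=u$ and $\sigma_i=\|z_i-z_{i-1}\|$ for $i>m$. Assume that*

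$$h_{i-1}-h_i\ge a\sigma_i^3\quad(m<i\le n),\qquad \|g_i\|\le b\sigma_i^2\quad(m\le i\le n),$$

*and that*

$$h_{i'}\ge h_i+\langle g_i,z_{i'}-z_i\rangle-\tfrac a2u^2\|z_{i'}-z_i\|\quad\text{whenever }\|z_{i'}-z_i\|\le\frac{2(h_m-h_n)}{au^2}. \tag{6}$$

*Then $\sigma_n\le K^Nu$, where $K=3(1+b/a)$ and $N=\lfloor(1+8b/a)^d\rfloor$.*

*Proof.* Suppose that $\sigma_n>K^Nu$. For $j=0,\dots,N$, put $u_j=K^ju$, and let $i_j$ be the largest index with $\sigma_{i_j}\le u_j$. Then $m\le i_0\le\dots\le i_N<n$. Define

$$E_j=h_{i_j}-h_n,\qquad v_j=z_{i_j}-z_n,\qquad G_j=g_{i_j},\qquad\tau=\tfrac a2u^2 .$$

We have $E_0\ge\dots\ge E_N>0$ and $\|G_j\|\le bu_j^2$. We will show that the directions of $v_0,\dots,v_N$ are too far apart to fit on the unit sphere.

Every step after $i_j$ is longer than $u_j$, so

$$E_j\ge a\sum_{i=i_j+1}^n\sigma_i^3\ge au_j^2\|v_j\|. \tag{7}$$

In particular, $\|v_j\|\le(h_m-h_n)/(au^2)$. Hence (6) applies to every pair of indices among $i_0,\dots,i_N,n$.

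First apply (6) with $(i,i')=(i_j,n)$. It gives $E_j\le\langle G_j,v_j\rangle+\tau\|v_j\|$, so $v_j\ne0$. Using (7) and $\tau\le\frac a2u_j^2$, we obtain

$$\langle G_j,v_j\rangle\ge\tfrac a2u_j^2\|v_j\|,\qquad E_j\le(a+b)u_j^2\|v_j\|. \tag{8}$$

Next let $l<j$, and apply (6) with $(i,i')=(i_j,i_l)$. It gives

$$\langle G_j,v_l\rangle\le E_l+\langle G_j,v_j\rangle+\big(\tau\|v_j\|-E_j\big)+\tau\|v_l\|.$$

By (7), the term in parentheses is nonpositive and $\langle G_j,v_j\rangle\le\frac baE_j\le\frac baE_l$. The second inequality of (8) and $u_l\le u_j/K$ now yield

$$\langle G_j,v_l\rangle\le\Big(1+\frac ba\Big)E_l+\tau\|v_l\|\le\frac{2(a+b)^2}{a}u_l^2\|v_l\|\le\frac a4u_j^2\|v_l\|. \tag{9}$$

Let $\hat v_j=v_j/\|v_j\|$. From (8) and (9),

$$bu_j^2\|\hat v_j-\hat v_l\|\ge\langle G_j,\hat v_j-\hat v_l\rangle\ge\tfrac a4u_j^2\qquad(l<j).$$

So the open balls of radius $a/(8b)$ around $\hat v_0,\dots,\hat v_N$ are disjoint. They lie in the ball of radius $1+a/(8b)$ around the origin. Comparing volumes gives $N+1\le(1+8b/a)^d$, a contradiction. ∎

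We now prove the theorem. Take $\Phi,h,\kappa$ from Definition 2, and set

$$z_i=\Phi(x_i),\qquad h_i=h(z_i)=r_i,\qquad g_i=\nabla h(z_i).$$

Near $\bar x$, the map $\Phi$ is bi-Lipschitz, and its Jacobian and inverse Jacobian are bounded. Hence, for large $i$, $\|z_i-z_{i-1}\|$ is comparable to $s_i$ and $\|g_i\|$ is comparable to $\|\nabla f(x_i)\|$. The first two inequalities of (2) therefore hold for $h$ and $\{z_i\}$ with new constants, which we again call $a,b$.

Let $n$ be large, $k=\lfloor n/2\rfloor$, $r=r_k$, and

$$u=\max\Big\{\Big(\frac r{ak}\Big)^{1/3},\ \Big(\frac{2\kappa r^{1-\beta}}a\Big)^{1/2}\Big\}.$$

Since $a\sum_{i=k+1}^n\|z_i-z_{i-1}\|^3\le r$ and $n-k\ge k$, some $m\in(k,n]$ has $\|z_m-z_{m-1}\|\le u$. If $m=n$, we are done. Otherwise, $\|g_m\|\le bu^2$, all of $h_m,\dots,h_n$ lie in $[0,r]$, and

$$\kappa r^{1-\beta}\le\tfrac a2u^2,\qquad\frac{2(h_m-h_n)}{au^2}\le r^\beta .$$

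Thus (4) implies (6). Lemma 1 gives $\|z_n-z_{n-1}\|\le K^Nu$, which proves the first claim.

If $f$ is convex on $\mathbb R^d$, take $z_i=x_i$, $h_i=r_i$ and $g_i=\nabla f(x_i)$. Then (6) holds for every $u$, and the same argument works with $u=(r_k/(ak))^{1/3}$ for every $n\ge2$. ∎

## Proof of Proposition 1

Let $\beta=1/(3+\alpha)$, let $\Phi$ be the identity, and put $h=f-f(\bar x)$. Choose $\delta>0$ so that $h\ge0$ and its third derivative is $\alpha$-Hölder on $B(\bar x,2\delta)$.

Let $x\in V=B(\bar x,\delta)$, let $v$ be a unit vector, and let $0<t\le\delta$. Adding the Taylor expansions in the directions $\pm v$ cancels the odd terms, so

$$0\le h(x+tv)+h(x-tv)\le2h(x)+t^2\,v^\top\nabla^2h(x)v+At^{3+\alpha} \tag{10}$$

for a constant $A\ge0$.

Take $r\le\delta^{1/\beta}$ and $t=r^\beta$, so that $t^{3+\alpha}=r$. Let $z,z'\in V$ satisfy $h(z),h(z')\le r$ and $0<\ell=\|z'-z\|\le t$. Put

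$$\phi(y)=h\big(z+y(z'-z)/\ell\big)\quad(0\le y\le\ell),\qquad P=\max_{[0,\ell]}\phi .$$

By (10), $\phi''\ge-\omega$, where $\omega=(2P+Ar)/t^2$. The function $\phi(y)-\frac\omega2y(\ell-y)$ is therefore convex, and it is at most $r$ at both endpoints. Consequently

$$P\le r+\frac{\omega\ell^2}8\le r+\frac P4+\frac{Ar}8 .$$

It follows that $P\le Cr$ and $\omega\le Cr/t^2$, with constants depending only on $A$. Finally,

$$\phi(\ell)\ge\phi(0)+\phi'(0)\ell-\tfrac\omega2\ell^2\ge\phi(0)+\phi'(0)\ell-Cr^{1-\beta}\ell,$$

which is (4). ∎

## Proof of Theorem 1

The following estimate is known [AB09, ZWL18]. We include the proof because we also need the endpoint $\theta=0$.

**Lemma 2.** *Let $\theta\in[0,1/3)$. If a CR-type sequence satisfies $r_k^{1-\theta}\le C\|\nabla f(x_k)\|$ for all large $k$, then $r_k=O(k^{-2/(1-3\theta)})$.*

*Proof.* Put $\nu=(1-3\theta)/2$. By (2), $r_k^{1+\nu}\le C(r_{k-1}-r_k)$ for large $k$. If $r_k\ge r_{k-1}/2$, then

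$$r_k^{-\nu}-r_{k-1}^{-\nu}\ge\nu r_{k-1}^{-1-\nu}(r_{k-1}-r_k)\ge\nu2^{-1-\nu}/C.$$

Otherwise, $r_k^{-\nu}-r_{k-1}^{-\nu}\ge(2^\nu-1)r_0^{-\nu}$. Summing gives $r_k^{-\nu}\ge ck$ for large $k$. ∎

Since $x_k\to\bar x$, the KŁ property at $\bar x$ lets us apply Lemma 2. Item 1 follows from $as_k^3\le r_{k-1}$.

If $f$ is $\beta$-convex at $\bar x$, then Theorem 2 and Lemma 2 give

$$s_n=O\Big(n^{-\frac{1-\theta}{1-3\theta}}+n^{-\frac{1-\beta}{1-3\theta}}\Big). \tag{11}$$

Item 2 follows by Proposition 1, and item 3 is the case $\beta=0$. In each case, (2) transfers the bound from $s_n$ to $\mu(x_n)$ and to the gradient. ∎

## Proof of Corollary 1

**Item 1.** The degree $p$ is even and at least $4$. By positive definiteness and Euler's identity, $g(w)$ is comparable to $\|w\|^p$ and $\|\nabla g(w)\|$ is comparable to $\|w\|^{p-1}$ near $0$. Hence $h=\|v\|^2+g(w)$ satisfies $h^{1-1/p}\le C\|\nabla h\|$ near $0$, and Lemma 2 applies with $\theta=1/p$.

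If $h\le r$ at $(v,w)$ and at $(v',w')$, then $w,w'$ lie in the ball of radius $Cr^{1/p}$ around $0$. On this ball, $\|\nabla g\|\le Cr^{1-1/p}$. Thus

$$|g(w')-g(w)-\langle\nabla g(w),w'-w\rangle|\le Cr^{1-1/p}\|w'-w\|.$$

As $\|v\|^2$ is convex, $f$ is $\frac1p$-convex at $\bar x$. Now use (11) with $\theta=\beta=1/p$.

**Item 2.** Let $D$ be the diameter of $\{f\le f(x_0)\}$. Convexity gives $r_k\le D\|\nabla f(x_k)\|$, so $r_k=O(k^{-2})$ by Lemma 2. Theorem 2 gives $s_k=O(k^{-1})$, and (2) completes the proof. ∎

## Proof of Theorem 3

Put $p=1/\theta>3$. For a $\theta$-admissible function, CR converges to $0$ and $r_k=f(x_k)$. We first bound the speed of this convergence.

**Lemma 3.** *Let $f\ge0$, and let $\xi_k$ be the first coordinate of a CR-type sequence. If $\xi_k>0$, $\xi_k\to0$ and $f(x_k)\le C\xi_k^p$, then $\xi_k^p\ge ck^{-2/(1-3\theta)}$ for all large $k$.*

*Proof.* By (2), $s_k\le C\xi_{k-1}^{p/3}=o(\xi_{k-1})$, so $\xi_k/\xi_{k-1}\to1$. For large $n$, let $i<n$ be the last index with $\xi_i\ge2\xi_n$. Then $i\to\infty$ as $n\to\infty$, and $\xi_{i+1}<2\xi_n$. Hence $\xi_i\le3\xi_n$ for large $n$. Hölder's inequality gives

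$$\xi_n^3\le\Big(\sum_{j=i+1}^ns_j\Big)^3\le n^2\sum_{j=i+1}^ns_j^3\le\frac{n^2f(x_i)}a\le Cn^2\xi_n^p .$$

The claim follows because $2p/(p-3)=2/(1-3\theta)$. ∎

**Item 1.** The function $|x|^p$ is $\theta$-admissible, since $|f'|=pf^{1-\theta}$. Monotonicity of $f(x_k)$ makes $|x_k|$ nonincreasing. For small $x_0$,

$$s_k\le(f(x_{k-1})/a)^{1/3}\le|x_{k-1}|/2, \tag{12}$$

so all iterates are positive. By Lemma 3,

$$\mu(x_k)\ge cx_k^{p(1-\theta)/2}\ge ck^{-\frac{1-\theta}{1-3\theta}}.$$

**Item 2.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[3,\infty)$, and $\psi'\ge1/4$ on $[1,2]$. Put $\rho_j=2^{-j}$ and $w_j=\rho_j^{p\beta}$. As $p\beta>1$, there is $j_0\ge1$ such that $3w_j<\rho_j$ for all $j\ge j_0$. Define

$$f(x)=|x|^p+\sum_{j\ge j_0}\rho_j^p\,\psi\Big(\frac{|x|-\rho_j}{w_j}\Big).$$

*Regularity.* For $i\ge1$, the $i$th derivative of the $j$th summand is $O(w_j^{1/\beta-i})$. It is supported where $|x|\in[\rho_j,\rho_j+3w_j]$, and these sets are disjoint. So $f'$ and $f''$ tend to zero at the origin, and $f'''$ is bounded on a punctured neighborhood of it. Hence $f$ is $C^2$ with $f''$ locally Lipschitz.

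If $1/\beta=3+\alpha$ with $\alpha>0$, then $f'''$ also tends to zero at the origin. Between any two points $x,x'$, the third derivative of the $j$th summand changes by at most

$$C\min\{w_j^\alpha,\ w_j^{\alpha-1}|x-x'|\}\le C|x-x'|^\alpha .$$

At most two summands contribute for a given pair of points. Since also $p>3+\alpha$, $f'''$ is locally $\alpha$-Hölder.

*Admissibility.* The function $f$ is even, $|x|^p\le f(x)\le3|x|^p$, and $f'(x)\ge px^{p-1}$ for $x>0$. So $f$ is $\theta$-admissible. As in item 1, the iterates satisfy (12) and decrease to $0$ through positive values.

*Long steps require a large gap.* The step $s=x_{k+1}-x_k$ satisfies the optimality condition

$$\nabla f(x_k)+\nabla^2f(x_k)s+\tfrac M2\|s\|s=0 .$$

Taking the inner product with $s$ and using $M\ge L$ gives $\|s\|^2\le2\mu(x_k)^2+3\mu(x_k)\|s\|$. Therefore

$$s_{k+1}\le4\mu(x_k). \tag{13}$$

*The lower bound.* For large $j$, let $n$ be the first index with $x_n\le\rho_j+2w_j$. There are two cases.

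- If $x_n\ge\rho_j+w_j$, then $f'(x_n)\ge\rho_j^{p(1-\beta)}/4$.
- If $x_n<\rho_j+w_j$, then $s_n\ge w_j\ge\rho_j^{p(1-\beta)/2}$, because $\beta\le1/3$.

Using (13) in the second case, we find $k\in\{n-1,n\}$ with $\mu(x_k)\ge c\rho_j^{p(1-\beta)/2}$. By (12), $x_k\le2x_n\le4\rho_j$. Lemma 3 now gives

$$\mu(x_k)\ge cx_k^{p(1-\beta)/2}\ge ck^{-\frac{1-\beta}{1-3\theta}}.$$

These indices tend to infinity with $j$, which proves item 2.

**Item 3.** Put $q=p/4$, so that $2q>m$ and $p>8$. Define

$$f(\xi,y)=5|\xi|^{4q}+\tfrac14y^4-\tfrac12|\xi|^{2q}y^2+|\xi|^{3q}\,y\sin(\log|\xi|),$$

where the last term is zero at $\xi=0$. Since $2q>m$, we have $f\in C^m$. For $\xi\ne0$, put $t=y/|\xi|^q$ and $\varphi=\log|\xi|$. Then

$$f=|\xi|^pP(t,\varphi),\qquad P=5+\tfrac14t^4-\tfrac12t^2+t\sin\varphi,\qquad\partial_yf=|\xi|^{3q}(t^3-t+\sin\varphi).$$

*Step 1: admissibility.* The inequalities $t^2/2\le t^4/16+1$ and $|t|\le t^4/16+2$ give $P\ge2+t^4/8\ge|t|$. Hence

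$$f\ge2|\xi|^p+y^4/8,\qquad f\ge|\xi|^{3q}|y| .$$

Direct differentiation then shows that

$$\xi\,\partial_\xi f+qy\,\partial_yf=pf+|\xi|^{3q}y\cos\varphi\ge(p-1)f,$$

and the inequality extends to $\xi=0$ by continuity. So the origin is the only critical point. Near it, $|\xi|+q|y|\le Cf^{1/p}$, and therefore $f^{1-\theta}\le C\|\nabla f\|$. Thus $f$ is $\theta$-admissible.

*Step 2: an invariant region.* Write $x_k=(\xi_k,y_k)$. We claim that, for small $\xi_0$,

$$\xi_k>0\quad\text{and}\quad r_k\le9\xi_k^p\qquad\text{for all }k. \tag{14}$$

This holds for $k=0$. Since $2|\xi_k|^p\le r_0=5\xi_0^p$, all $|\xi_k|$ are uniformly small when $\xi_0$ is.

Assume (14) at $k-1$. Then $s_k\le C\xi_{k-1}^{p/3}\le\xi_{k-1}/2$, so $\xi_k\ge\xi_{k-1}/2>0$. Suppose that $r_k>9\xi_k^p$. As $P\le9$ for $|t|\le2$, we must have $|t_k|>2$. Hence $bs_k^2\ge|\partial_yf(x_k)|\ge5\xi_k^{3q}$, and

$$r_k\le9\xi_{k-1}^p-as_k^3\le9\xi_k^p+\Big(9p\,2^{p-1}\xi_k^{p-1}-\frac{5a}b\xi_k^{3q}\Big)s_k\le9\xi_k^p .$$

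The last inequality holds because $p-1>3q$ and $\xi_k$ is small. This contradiction proves (14).

Consequently $2\le P(t_k,\varphi_k)\le9$, the sequence $t_k$ is bounded, and $s_k=O(\xi_{k-1}^{4q/3})=o(\xi_{k-1}^q)$. It follows that

$$\varphi_k\to-\infty,\qquad\varphi_k-\varphi_{k-1}\to0,\qquad t_k-t_{k-1}\to0. \tag{15}$$

*Step 3: the gradient is large infinitely often.* We claim that $t_k^3-t_k+\sin\varphi_k$ does not tend to zero. Suppose instead that

$$\sin\varphi_k=t_k-t_k^3+o(1). \tag{16}$$

By (15), both $-1$ and $1$ are limit points of $\sin\varphi_k$. We have $t-t^3>-2/5$ for $t\le1$, and $t-t^3<2/5$ for $t\ge0$. So each of $t_k>1$ and $t_k<0$ occurs infinitely often.

Hence there are arbitrarily late blocks of indices $[i,j]$ with $t_i\ge1$, $t_j\le0$, and $0<t_k<1$ for $i<k<j$. By (15), $t_i=1+o(1)$, $t_j=o(1)$, and some $l\in(i,j)$ has $t_l=\frac12+o(1)$.

By (16), $|\sin\varphi_k|\le1/2$ throughout a sufficiently late block. Since its increments tend to zero, $\varphi_k$ stays within $\pi/6$ of a single multiple $n\pi$ of $\pi$ during that block. Evaluating (16) at $i$, $j$ and $l$ gives

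$$\varphi_i=n\pi+o(1),\qquad\varphi_j=n\pi+o(1),\qquad|\varphi_l-n\pi|\ge\tfrac38-o(1).$$

Thus $\varphi$ increases by at least $1/3$, either from $i$ to $l$ or from $l$ to $j$. Over that stretch, $f=e^{p\varphi}P$ is multiplied by at least $\frac29e^{8/3}>1$. This contradicts the monotonicity of $f(x_k)$ and proves the claim.

Therefore $|\partial_yf(x_k)|\ge c\xi_k^{3p/4}$ for infinitely many $k$. By (14) and Lemma 3, these indices satisfy

$$|\partial_yf(x_k)|^{1/2}\ge ck^{-\frac{3/4}{1-3\theta}}, \tag{17}$$

which proves (5). ∎

## Proof of Proposition 2

For $w=(w_1,w_2)\in\mathbb R^2$ and $y\in\mathbb R$, define

$$F(w,y)=5\|w\|^{4q}+\tfrac14y^4-\tfrac12\|w\|^{2q}y^2+\|w\|^{3q-1}w_2\,y .$$

This is a polynomial because $q$ is odd. With $p=4q$ and $w=\rho(\cos\varphi,\sin\varphi)$, it equals $\rho^pP(y/\rho^q,\varphi)$. Hence $F\ge2\|w\|^p+y^4/8$. Also,

$$\langle w,\nabla_wF\rangle+qy\,\partial_yF=pF .$$

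As in Step 1 above, $F$ is $\theta$-admissible.

Let $f$ and $x_k=(\xi_k,y_k)$ be the function and the CR sequence from item 3 of Theorem 3, with $m=4$. Lift the iterates to a logarithmic spiral by setting

$$X_k=(\xi_k\cos\log\xi_k,\ \xi_k\sin\log\xi_k,\ y_k),\qquad S_k=\|X_k-X_{k-1}\|.$$

The spiral has radius $\xi$ and speed $\sqrt2$, so $s_k\le S_k\le\sqrt2\,s_k$. Moreover,

$$F(X_k)=f(x_k),\qquad\partial_yF(X_k)=\partial_yf(x_k).$$

The first inequality of (2) therefore holds for $\{X_k\}$ with constant $2^{-3/2}a$.

Since $|y_k|\le C\xi_k^q$, differentiating $F$ gives

$$\|\nabla_wF(X_k)\|\le C\xi_k^{p-1},\qquad\|\nabla^2F(X_k)\|\le C\xi_k^{2q}\le C\xi_k^{(p-1)/2}.$$

The KŁ inequality for $f$ and (2) give

$$\xi_k^{p-1}\le f(x_k)^{1-\theta}\le C\|\nabla f(x_k)\|\le CS_k^2 .$$

Together with $|\partial_yF(X_k)|\le bS_k^2$, these bounds show that $\|\nabla F(X_k)\|\le CS_k^2$ and $\|\nabla^2F(X_k)\|\le CS_k$. So $\{X_k\}$ is a CR-type sequence for $F$. Finally, $\|\nabla F(X_k)\|\ge|\partial_yf(x_k)|$, and (17) yields (5). ∎
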